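# The Globally Stable Parameters of Basis Pursuit De-noising with Dynamic Filtering Can Form Any Open Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis pursuit de-noising with dynamic filtering (BPDN-DF) tracks a sparse signal using a prediction penalty with weight κ. Existing analyses give an interval of admissible weights. We determine, for linear dynamics, which sets can be the exact set of globally stable weights: those giving linear convergence, from every initial estimate, to an error governed by noise and sparsity. If the dynamics have norm at most one, all weights are stable or none are. If the norm may exceed one by any fixed amount, the possible sets are exactly the open subsets of (0,∞). The sensing matrix can lie within η of any M×N matrix with bounded columns and N ≳ M log(N/η), padded with a bounded number of zero rows. In particular, stability is undecidable for rational systems of a fixed size with a restricted isometry sensing matrix, and the critical weight of such a system can be uncomputable.**

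***Index Terms*—sparse signals, dynamic filtering, stability, undecidability**

## I. Introduction

Many tracking problems involve a signal that is both sparse and partly predictable. We consider states $a_n\in\mathbb R^N$, written in the sparsity basis, that have at most $K$ non-zero entries and obey

$$a_n=Fa_{n-1}+\nu_n,\qquad y_n=\Phi a_n+\epsilon_n. \tag{1}$$

The matrices $F$ and $\Phi$ are known. The innovations and measurement errors satisfy $\|\nu_n\|\le\bar\nu$ and $\|\epsilon_n\|\le\bar\epsilon$. Unmarked norms are Euclidean or spectral.

BPDN-DF estimates $a_n$ causally, and a weight $\kappa$ sets its trust in the prediction. Charles and Rozell [1] asked which weights keep it stable. They gave an interval determined by the restricted isometry constant of $\Phi$ and a Lipschitz bound $f^*$ on the dynamics. Their bound did not reproduce the dip in the observed error as a function of $\kappa$, and they suggested looking for tighter bounds.

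In this work we show how far a description of the globally stable weights can go. For any $f^*>1$, the only property shared by all stable sets of linear systems with $\|F\|\le f^*$ is that they are open. This remains true under an arbitrarily strong restricted isometry assumption. When $\Phi=I$, an initial interval of weights is always stable, and any open set that contains this interval and its right endpoint occurs.

## II. Background

### A. Guarantees for sparse dynamic filtering

A matrix satisfies the restricted isometry property RIP($2K,\delta$) if it preserves the squared norm of every $2K$-sparse vector to within a factor $1\pm\delta$. For BPDN-DF [3], the analysis in [1] gives the convergence rate $C_1f^*\sqrt{\kappa/(1+\kappa)}$, where $C_1$ comes from a static recovery bound. Charles, Balavoine and Rozell [2] improve the rate to $\kappa f^*/(1+\kappa-\delta)$, under a higher-order RIP and a condition involving the signal norm. For $f^*>1$ their range is

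$$\kappa<\frac{1-\delta}{f^*-1}. \tag{2}$$

Sufficient conditions for related filters appear in [4], [5].

### B. Computation in piecewise linear systems

Siegelmann and Sontag [6] simulated stacks by real numbers in recurrent networks and used real weights as oracles. The closest result to ours is that of Blondel, Bournez, Koiran and Tsitsiklis [7], who proved that global stability of saturated linear systems is undecidable. It rests on Hooper's recursive method [8] for making a machine halt from every configuration.

We use a version of Hooper's recursion, with the reversal device of Kari and Ollinger [9]. We also use Kari's representation of real numbers by balanced bit sequences [10]. Jeandel [11] combined Hooper's method with effective symbolic dynamics. Uncomputable parameter diagrams are known for quantum spin systems [12], [13].

An undecidability reduction needs one matrix for each machine. Prescribing a stable set requires a single matrix that computes exactly over a continuum of unknown loop gains and also measures the gain. Our construction measures it by counting how often the state must be attenuated to keep its amplitude in a fixed range.

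### C. Basis pursuit de-noising with dynamic filtering

For $\gamma,\kappa>0$, the BPDN-DF estimate is

$$\widehat a_n=\arg\min_a\ \|y_n-\Phi a\|^2+\gamma\|a\|_1+\kappa\|a-F\widehat a_{n-1}\|^2. \tag{3}$$

Write $e_n=\widehat a_n-a_n$. We call $\kappa$ *stable* if a bound of the form in [1] holds. That is, there are $C<\infty$ and $\beta<1$ such that

$$\|e_n\|\le C\beta^n\|e_0\|+C\big(\bar\epsilon+\bar\nu+\gamma\sqrt K\big) \tag{4}$$

for all $n$, all $\gamma>0$, all $K,\bar\epsilon,\bar\nu\ge0$, all corresponding trajectories (1), and all initial estimates. The set of stable weights is denoted $\mathcal S(\Phi,F)$.

A subset of $\mathbb R$ is *effectively open* if it is the union of rational open intervals listed by a program. We write $S_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$ for the soft threshold, applied entrywise, and $S=S_1$.

## III. Stable Parameter Sets of BPDN-DF

The main result is the following construction.

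**Theorem III.1.** *For every $f^*>1$ there are an integer $d$ and a constant $c>0$ with the following property. Let $\rho\in[0,1)$ and $\eta\in(0,1/2]$ be rational. Let $\Phi_*$ be any $M\times N$ matrix with columns of norm at most 2, where $N\ge112\,dM\log(N/\eta)$, and append $d$ zero rows to it.*

*Then there are matrices $\Phi$ and $F_\omega=F'+\omega F''$, $0\le\omega\le1$, with*

$$\|\Phi-\Phi_*\|\le\eta,\qquad\|F_\omega\|\le f^*,\qquad\operatorname{rank}(F_\omega-\rho I)\le d,$$

*such that every open set $U\subseteq(0,\infty)$ equals $\mathcal S(\Phi,F_\omega)$ for some $\omega$. Moreover:*

*(a) For $\kappa\in U$, the constants in (4) depend only on $U,\kappa,f^*,\rho,\eta$.*

*(b) For $\kappa\notin U$ and every $\gamma>0$, some initial estimate gives $\|e_n\|\ge c\gamma\sqrt N/\kappa$ for all $n$, with zero signal, noise and innovations.*

*(c) If $\Phi_*$ is rational, so are $\Phi,F',F''$. If $U$ is effectively open, $\omega$ can be taken rational and computed from a program listing $U$.*

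If $\Phi_*$ satisfies RIP($2K,\delta$) with $\delta<1$, then $\Phi$ satisfies RIP($2K,\delta+4\eta$). Parts (a) and (b) say that the worst-case noiseless steady-state error is $O(\gamma\sqrt K)$ on $U$ and at least of order $\gamma\sqrt N$ off $U$.

The case $U=\emptyset$ shows that, for $f^*>1$, the dimension-free bounds of [1], [2] need a restriction on the initial estimate. The static bound used in [1] requires $\gamma$ to dominate the effective noise, and that noise contains the previous error.

The next theorem shows that openness, effective openness and the condition $f^*>1$ are all necessary.

**Theorem III.2.** *For all matrices $\Phi$ and $F$, the set $\mathcal S(\Phi,F)$ is open. It is effectively open if both matrices are rational. If $\|F\|<1$ it equals $(0,\infty)$, and if $\|F\|=1$ it equals $(0,\infty)$ or $\emptyset$.*

With complete measurements, the range (2) at $\delta=0$ is the only further constraint, apart from its endpoint.

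**Theorem III.3.** *Let $f^*>1$ and $\kappa_c=1/(f^*-1)$. A set $U\subseteq(0,\infty)$ equals $\mathcal S(I,F)$ for some square matrix $F$ with $\|F\|\le f^*$ if and only if either $U=(0,\kappa_c)$, or $U$ is open and contains $(0,\kappa_c]$.*

We first reduce stability to a property of the unforced filter. We then build a program that can run forever only when a certain frequency lies in a prescribed closed set. Next we implement the program with soft thresholds, so that the loop gain determines the frequency. Finally we place this network inside BPDN-DF.

### A. A criterion for stability

Let $\Pi_\kappa(p)$ minimize $\frac1{2\kappa}\|\Phi z\|^2+\|z\|_1+\frac12\|z-p\|^2$. It is characterized by

$$p-z-\kappa^{-1}\Phi^T\Phi z\in\partial\|z\|_1. \tag{5}$$

This proximal map is 1-Lipschitz, and it vanishes exactly when $\|p\|_\infty\le1$. Set

$$T_\kappa(z)=\Pi_\kappa(Fz),\qquad R_\kappa=(I+\kappa^{-1}\Phi^T\Phi)^{-1},$$

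and put $\lambda=\gamma/(2\kappa)$ and $\Lambda=\max(1,\|F\|)$. With zero signal, noise and innovations, $e_n/\lambda$ is an orbit of $T_\kappa$. We call a map fixing 0 *mortal* if every orbit reaches 0.

**Lemma III.4.** *The following are equivalent.*

*(i) $\kappa$ is stable.*

*(ii) For some $m$, $\|T_\kappa^m(z)\|\le\frac12\|z\|$ for all $z$.*

*(iii) $T_\kappa$ is mortal and $R_\kappa F$ has spectral radius less than 1.*

*Under (ii), the constants in (4) depend only on $m$, $\kappa$ and an upper bound for $\|F\|$.*

*Proof.* Taking $K=\bar\epsilon=\bar\nu=0$ shows that (i) implies (ii).

Assume (ii), and let $\Delta=e_n-\lambda T_\kappa(e_{n-1}/\lambda)$. Subtract the two optimality conditions and take the inner product with $\Delta$. This gives

$$\|\Phi\Delta\|^2+\kappa\|\Delta\|^2=\langle\epsilon_n,\Phi\Delta\rangle-\kappa\langle\nu_n,\Delta\rangle-\tfrac\gamma2\langle s-s',\Delta\rangle,$$

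where $s$ and $s'$ are $\ell_1$ subgradients at $a_n+e_n$ and $e_n-\Delta$. Off the support of $a_n$ we have $(s_i-s_i')\Delta_i\ge0$, and on it $|s_i-s_i'|\le2$. Hence $\kappa\|\Delta\|^2\le\bar\epsilon^2/4+(\kappa\bar\nu+\gamma\sqrt K)\|\Delta\|$, so

$$\|\Delta\|\le\sigma:=\frac{\bar\epsilon}{2\sqrt\kappa}+\bar\nu+\frac{\gamma\sqrt K}{\kappa}.$$

Since $T_\kappa$ is $\Lambda$-Lipschitz, $\|e_{n+m}\|\le\frac12\|e_n\|+m\Lambda^m\sigma$. Also $\|e_j\|\le\Lambda^m(\|e_0\|+m\sigma)$ for $j<m$. These inequalities give (4) with $\beta=2^{-1/m}$.

By (5), $T_\kappa(z)=R_\kappa(Fz-s)$ with $\|s\|\le\sqrt N$. Therefore

$$\|T_\kappa^m(z)-(R_\kappa F)^mz\|\le\sqrt N\sum_{j<m}\|(R_\kappa F)^j\|. \tag{6}$$

Under (ii), letting $\|z\|\to\infty$ gives $\|(R_\kappa F)^m\|\le1/2$. Every orbit also enters the open set $Z=\{z:\|Fz\|_\infty<1\}$, on which $T_\kappa$ vanishes. This proves (iii).

Under (iii), the right side of (6) is at most some $B$ independent of $m$. The increasing open sets $(T_\kappa^m)^{-1}(Z)$ cover the closed ball of radius $4B$. For large $m$, therefore, $T_\kappa^m$ vanishes on that ball and $\|(R_\kappa F)^m\|\le1/4$. Outside the ball, (6) gives (ii). ∎

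*Proof of Theorem III.2.* If $z=\Pi_{\kappa'}(p)$, then $\|z\|\le\|p\|$, and (5) gives $z=\Pi_\kappa(p+(1/\kappa-1/\kappa')\Phi^T\Phi z)$. Iterating the resulting bound,

$$\|T_\kappa^m(z)-T_{\kappa'}^m(z)\|\le m\Lambda^m\|\Phi\|^2\,|1/\kappa-1/\kappa'|\,\|z\|.$$

So if (ii) holds at $\kappa$ with $m$, it holds near $\kappa$ with $2m$. This proves openness.

For rational data, the assertion that (ii) holds with a given $m$ throughout a given rational interval is a first-order sentence about the real field. Such sentences are decidable [14]. Listing the intervals that pass for some $m$ proves effective openness.

If $\|F\|<1$, then (ii) holds for every $\kappa$. Suppose $\|F\|=1$. Pairing (5) with $z$ gives $\|\Pi_\kappa(p)\|\le(\|p\|-1)_+$, so $T_\kappa$ is mortal. The matrix $R_\kappa$ fixes $\ker\Phi$ and strictly shortens every other vector. Thus $R_\kappa F$ has spectral radius 1 exactly when $F$ has a complex eigenvector in $\ker\Phi$ with eigenvalue of modulus 1. This condition does not involve $\kappa$. ∎

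### B. A program that recognizes a closed set

Given affine maps $L_1,\dots,L_m$ with labels $c_i\in\{0,1\}$, a *run* is an infinite sequence $s_{n+1}=L_{i_n}(s_n)$.

**Lemma III.5.** *There are labelled affine maps $L_1,\dots,L_m$ on some $\mathbb R^{d_0}$, whose coefficients are rational affine functions of a parameter $\omega$, with the following property. For every closed $D\subseteq[0,1]$ there is $\omega\in[0,1]$ such that:*

*(a) For each $\alpha\in D$, some run in $[0,1]^{d_0}$ satisfies $0\le n\alpha-\sum_{j<n}c_{i_j}\le1$ for all $n$.*

*(b) Along every run in $[-20,20]^{d_0}$, the average label converges to a point of $D$.*

*If $\mathbb R\setminus D$ is effectively open, a rational $\omega$ can be computed from a program listing it.*

*Proof.* **The verifier.** Choose a program number $e$ and an oracle $o_1o_2\cdots$ with which program $e$ lists rational open intervals whose union is $\mathbb R\setminus D$. Let the ternary digits of $\omega$ be twice the bits of $1^e0\,o_1o_2\cdots$. In the effective case use the zero oracle, so that $\omega$ is rational. Since $\omega$ lies in the Cantor set, any finite number of its digits can be read from a sufficiently accurate approximation.

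Call a sequence of bit pairs $(x_t,x_t')$ *accurate* for $\alpha$ if, for every $j$,

$$\Big|\sum_{t\le j}x_t-j\alpha\Big|\le40,\qquad\Big|\sum_{t\le j}x_t'-j\omega\Big|\le40. \tag{7}$$

A fixed machine $V$ works in stages. At stage $j$ it reads one pair and forms the intervals for $\alpha$ and $\omega$ given by (7). It extracts up to $j$ determined digits of $\omega$, and runs program $e$ for up to $j$ steps, as far as those digits allow. It halts if a listed interval contains its interval for $\alpha$.

On an infinite accurate input, $V$ halts exactly when $\alpha\notin D$. By König's lemma, for each $\alpha\notin D$ there is $t_0$ such that no computation on accurate input lasts $t_0$ steps.

We realize $V$ with finitely many stacks, one of which stores its control state. It never looks below its bottom markers. A fresh copy can therefore be started by pushing its start configuration on top of any existing contents.

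**The supervisor.** We must force a long, correctly initialized computation of $V$ from every starting configuration. The supervisor has the stacks of $V$, a history stack, and two stacks $\mathsf A,\mathsf B$ containing tokens and markers $\#_+,\#_-$. It also has a mode $\pm$ and real registers $\alpha,r,r'$. The register $\alpha$ never changes. Its basic actions are as follows.

- A *forward step* performs one step of $V$ and records it on the history stack. If the step reads a pair $(x,x')$, that pair is chosen freely and $(\alpha-x,\omega-x')$ is added to $(r,r')$.
- A *backward step* pops the history stack and undoes the recorded step, including its effect on $(r,r')$.
- To *open a frame* with a given marker, push the marker on $\mathsf A$, exchange the names $\mathsf A$ and $\mathsf B$, push the start configuration of $V$, and enter mode $+$.

The supervisor repeats four rules.

1. In mode $+$ with a token on top of $\mathsf A$: pop it, take a forward step, and open a frame with $\#_+$.
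2. In mode $+$ with a marker on top of $\mathsf A$: enter mode $-$.
3. In mode $-$ with a token on top of $\mathsf B$: pop it, take a backward step, and open a frame with $\#_-$.
4. In mode $-$ with $\#_\pm$ on top of $\mathsf B$: *close the frame*. Pop the marker and the start configuration of $V$, exchange the names, and enter mode $\pm$. Then push a token on $\mathsf B$ if the new mode is $+$, and on $\mathsf A$ otherwise.

The supervisor stops if $V$ halts or a required pop is impossible. Stacks may be infinite.

The *budget* $b\le\infty$ of a newly opened frame is the number of tokens above the first marker on $\mathsf A$. Induction on finite $b$ shows that, unless a copy of $V$ halts, the frame behaves as follows. It takes $b$ forward steps, followed respectively by subframes of budgets $0,\dots,b-1$. It then takes $b$ backward steps, followed by subframes of budgets $b-1,\dots,0$. Finally it closes, restoring all stacks and registers apart from the token pushed by rule 4. A frame with $b=\infty$ continues its forward steps indefinitely, with subframes of finite budget.

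Since subframes restore $(r,r')$, each opened frame reads accurate input whenever these registers stay in $[-20,20]$.

If $\alpha\in D$, open a frame of infinite budget with $r=r'=0$. Choose each input pair to keep $r,r'\in[0,1)$. Every copy of $V$ reads a prefix of an infinite accurate sequence, so the supervisor runs forever.

Conversely, suppose it runs forever from some configuration, with $r,r'\in[-20,20]$ and $\alpha\in[0,1]\setminus D$. Every frame it opens has budget less than $t_0$, and therefore closes. Consider the moves outside these frames.

Each use of rule 1 opens a frame whose budget is the number of tokens on top of $\mathsf B$, and then increases that number. So mode $+$ ends. Each use of rule 3 opens a frame whose budget is one less than that number, and decreases the number. So the number is finite, and rule 4 is eventually applied to a marker that was present initially. This happens infinitely often.

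Let $b_j$ count the tokens on top of $\mathsf A$ just before the $j$th such event. The exchange puts these tokens on $\mathsf B$, and rule 4 supplies one more token. All of them lie on $\mathsf A$ at the next such event, so $b_{j+1}\ge b_j+1$. In between, if $b_j\ge1$, rule 3 opens a frame of budget at least $b_j-1$. The budgets are therefore unbounded, a contradiction.

**Affine encoding.** Write the supervisor as a finite graph whose edges perform a register update and at most one push or pop of a specified symbol. A test of a top symbol is a pop followed by a push. Give each edge two versions, labelled $c=0$ and $c=1$, which add $\alpha-c$ to a further register $r''$.

Assign distinct nonnegative multiples of 41 to the stack symbols, and let the integer $Q$ exceed them all. A stack $t_1t_2\cdots$ is represented by $s=\sum_jt_jQ^{-j}\in[0,1]$. Pushing $t$ is the map $s\mapsto(s+t)/Q$, and popping $t$ is the map $s\mapsto Qs-t$.

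Number the vertices $1,\dots,Q'$. An edge from $i$ to $j$ updates two more coordinates by $(q,q')\mapsto(j/Q',\,21(Q'q-i))$. Each edge is now an affine map $L_i$.

The infinite computation above gives (a), on starting with $r''=0$ and choosing labels that keep $r''\in[0,1)$.

For (b), the bound $|q'|\le20$ forces consecutive edges to form a path. Match pushes and pops on each stack like parentheses. By induction on nesting, a push of $t$ matched with a pop of $t'$ changes the stack coordinate by $t-t'$. This change is at most 40 in absolute value, so $t=t'$. The unmatched pops specify initial stack contents. After finitely many edges, the run is therefore a valid infinite computation of the supervisor. Boundedness of $r''$ shows that the average label tends to the register value $\alpha$. Hence $\alpha\in[0,1]$, and the argument above gives $\alpha\in D$. ∎

### C. Running the program at an unknown gain

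**Proposition III.6.** *There are a rational $\mu\in(1,2)$ and rational square matrices $W',W''$ such that $W_\omega=W'+\omega W''$ satisfies $W_\omega^2=0$ and has the following property. For every closed $H\subseteq[1,\mu]$ there is $\omega\in[0,1]$ such that, for all $h>0$,*

$$z\mapsto hS(W_\omega z)\ \text{ is mortal}\iff h\notin H.$$

*If $\mathbb R\setminus H$ is effectively open, a rational $\omega$ can be computed from a program listing it.*

*Proof.* Call a scalar function *admissible* if it is odd, continuous, bounded, zero near 0, and piecewise linear with finitely many pieces and rational data. Such a function equals $\sum_j\lambda_jS(t/t_j)$, where the $t_j$ are its positive breakpoints. Boundedness gives $\sum_j\lambda_j/t_j=0$.

A *layer* is a map whose coordinates are linear combinations of admissible functions of linear functionals. Every layer therefore has the form $x\mapsto YS(Xx)$ with $YX=0$.

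Take the maps of Lemma III.5 and put

$$J=d_0+3,\qquad\mu=1+\frac1{6J},\qquad g_i=10^i,\qquad Q_1=g_m+1.$$

Choose $\omega$ for the set $D=\{\alpha:\mu^\alpha\in H\}$. For $v=(u,w,\tilde s)\in\mathbb R^{2+d_0}$, define

$$A_iv=\mu^{-2c_i}\big(u,\ Q_1(w-g_iu),\ uL_i(\tilde s/u)\big).$$

This extends to a linear map of $v$. The coordinate $u$ is a unit of amplitude, and $w$ stores the future instructions.

The network state is $(p,v)$, where $p$ is a scalar flag. We test $J$ linear functionals of it.

- For $p,\ u,\ u+\tilde s_1,\dots,u+\tilde s_{d_0}$, the *inner range* is $[1,4]$ and the *outer range* is $\{1/2<|t|<5\}$.
- For $w$, the inner range is $\bigcup_i[g_i,3g_i]$ and the outer range is $\bigcup_i\{g_i/2<|t|<4g_i\}$.

If all tests lie in their outer ranges, then $\|\tilde s/u\|_\infty\le20$ and $\|v\|_\infty\le4g_m$, and $w$ selects a unique index $i$.

**First layer.** The layer $G_1$ outputs $(\xi,\pi_1,\dots,\pi_J,\bar v)$. Here $\xi$ is an admissible function of $p$ that equals 1 for $p\ge1/2$. The output $\pi_j$ is an admissible function of the $j$th test. It equals $1/(2J)$ on the inner range, vanishes off the outer range, and is at most $1/(2J)$ in absolute value.

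Choose admissible $\psi_i$ with $\psi_i(t)=t$ for $|t|\in[g_i/2-1,4g_i+1]$, and $\psi_i(t)=0$ for $|t|\notin[g_i/2-2,4g_i+2]$. With $\varepsilon_1=1/(4g_m)$, set

$$\bar v=\sum_iA_i\Gamma_i(v),\qquad\Gamma_i(v)_j=\frac{\psi_i(w+\varepsilon_1v_j)-\psi_i(w)}{\varepsilon_1}.$$

When all tests lie in their outer ranges, $\bar v=A_iv$ exactly, where $i$ is the selected index.

**Second layer.** Choose an admissible $\zeta$ that equals 1 on $[3/2,2]$ and vanishes unless $3/2-1/(4J)<|t|<3$. Choose an admissible $\psi$ that vanishes for $|t|\le1/6$ and equals $t$ for $1/2\le|t|\le7$. Fix a rational $\varepsilon_2>0$ such that $36\varepsilon_2\|A_iv\|_\infty\le1$ for all $i$, all $\omega\in[0,1]$ and all $\|v\|_\infty\le4g_m$.

On input $(\xi,\pi,\bar v)$, the layer $G_2$ outputs the flag

$$\sum_{I\subseteq\{1,\dots,J\}}(-1)^{J-|I|}\,\zeta\Big(\xi+\sum_{j\in I}\pi_j\Big) \tag{8}$$

and the vector with entries

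$$\frac{\psi(\xi+\varepsilon_2\bar v_j)-\psi(\xi)-\psi(\varepsilon_2\bar v_j)}{\varepsilon_2}. \tag{9}$$

The sum (8) cancels in pairs if any $\pi_j$ is zero, and (9) vanishes if $\xi=0$.

Let $(p^+,v^+)=\mathcal G_h(p,v):=hG_2(hG_1(p,v))$. This map has three properties.

1. *If $p=0$, then $(p^+,v^+)=0$.* This follows from the two cancellations.

2. *If $p^+\ne0$, then all tests lie in their outer ranges and $v^+=h^2A_iv$.* Every $\pi_j$ is non-zero, which gives the first assertion and $|\xi|=1$. The arguments of $\zeta$ then have moduli in $[h/2,3h/2]$. One of these moduli lies in $(1,3)$, so $2/3<h<6$. By the choice of $\varepsilon_2$, (9) returns its input $hA_iv$ unchanged.

3. *If all tests lie in their inner ranges and $h\in[1,\mu]$, then $p^+=h$.* The full subset in (8) has argument $3h/2\in[3/2,2]$. Every other argument is positive and at most $\mu(3/2-1/(2J))\le3/2-1/(4J)$.

Suppose an orbit of $\mathcal G_h$ never reaches 0. By property 1 its flag never vanishes. By property 2, $\tilde s_n/u_n$ is a run in $[-20,20]^{d_0}$, and

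$$|u_n|=h^{2n}\mu^{-2\sum_{j<n}c_{i_j}}|u_0|\in(1/2,5).$$

The average label therefore tends to $\log h/\log\mu$. Lemma III.5(b) gives $h\in H$.

Conversely, let $h=\mu^\alpha\in H$, and take the run from Lemma III.5(a). Set

$$p_n=h,\quad u_n=\mu^{2(n\alpha-\sum_{j<n}c_{i_j})},\quad\tilde s_n=u_ns_n,\quad w_n=u_n\sum_{j\ge0}g_{i_{n+j}}Q_1^{-j}.$$

Then $u_n\in[1,2]$ and $w_n/u_n\in[g_{i_n},g_{i_n}+1]$, so all tests lie in their inner ranges. By properties 2 and 3, this sequence is an orbit of $\mathcal G_h$, and it never reaches 0.

Finally write $G_l(x)=Y_lS(X_lx)$ with $Y_lX_l=0$, and define

$$W_\omega=\begin{pmatrix}0&X_1Y_2\\X_2Y_1&0\end{pmatrix}.$$

Then $W_\omega^2=0$. Only $Y_1$ depends on $\omega$, and it does so affinely. Along an orbit $(z_n^1,z_n^2)$ of $z\mapsto hS(W_\omega z)$, the vectors $x_n=Y_2z_n^2$ satisfy $x_{n+2}=\mathcal G_h(x_n)$. If they eventually vanish, so does the orbit. Conversely, starting from $z^1=hS(X_1x)$ reproduces the orbit of $\mathcal G_h(x)$ at alternate times. Hence one map is mortal exactly when the other is. ∎

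### D. Complete measurements

Let $\overline W=\max_{0\le\omega\le1}\|W_\omega\|$. To meet the bound $f^*$, we spread this gain along a delay line. Any composition of one or more copies of $S$ with positive scalings has the form $aS_\tau$, where $a$ is the product of the scalings and $\tau>0$. Rescaling the state shows that mortality of $x\mapsto hS_\tau(W_\omega x)$ does not depend on $\tau$.

*Proof of Theorem III.3.* For $\Phi=I$ we have $T_\kappa(z)=\theta S(Fz)$ and $R_\kappa=\theta I$, where $\theta=\kappa/(1+\kappa)$. If $\kappa\le\kappa_c$, then $\theta f^*\le1$ and $\|T_\kappa(z)\|\le(\|z\|-\theta)_+$, so $T_\kappa$ is mortal.

By Lemma III.4, the stable set is $(0,\kappa_c)$ if $F$ has spectral radius $f^*$, as for $F=f^*I$. Otherwise it contains $(0,\kappa_c]$, and it is open by Theorem III.2.

Now let $U\supseteq(0,\kappa_c]$ be open. The set $\Theta=\{\kappa/(1+\kappa):\kappa>0,\ \kappa\notin U\}\cup\{1\}$ is compact, with minimum $\theta_0>1/f^*$. Choose $\ell\ge2$ with $(\theta_0f^*)^\ell\ge\overline W$. For each integer $j\ge0$ with $\mu^j\le\theta_0^{-\ell}$, put

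$$h_j(\theta)=(\theta/\theta_0)^\ell\mu^{-j},\qquad H_j=h_j(\Theta)\cap[1,\mu].$$

Let $W^{(j)}$ be the matrix that Proposition III.6 gives for $H_j$.

Define $F_j$ on a ring of $\ell$ vector stages. Each of the first $\ell-1$ stages feeds the next through $f^*I$. The last feeds the first through $f^*(\theta_0f^*)^{-\ell}\mu^{-j}W^{(j)}$. Then $F_j$ is nilpotent and $\|F_j\|\le f^*$.

Over $\ell$ filter steps, the last stage evolves by $x\mapsto h_j(\theta)S_\tau(W^{(j)}x)$ for some $\tau>0$. For $F=\bigoplus_jF_j$, mortality therefore fails exactly when some $h_j(\theta)$ lies in $H_j$, that is, when $\theta\in\Theta$. Lemma III.4 gives $\mathcal S(I,F)=U$. ∎

### E. Compressive measurements

*Proof of Theorem III.1.* **A small system.** Fix a rational $g\in(1,f^*]$ and an integer $\ell\ge2$ with $g^{\ell-1}\ge6\overline W$. Use stages $z^1,\dots,z^\ell,z^a,z^b$, in this order, each of the dimension of $W_\omega$. Let $d$ be their total dimension. Define $F_0$ by

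$$\begin{aligned}(F_0z)^{i+1}&=gz^i\quad(1\le i<\ell),\\(F_0z)^a=(F_0z)^b&=\tfrac12z^\ell,\\(F_0z)^1&=2g^{1-\ell}W_\omega\big(z^a+(\mu-1)z^b\big).\end{aligned}$$

The last link has norm at most $1/2$, so $\|F_0\|\le f^*$. Measure only the last stage, by $\Phi_0z=(\eta/2)z^b$. Then $\Pi_\kappa$ acts as $\theta S$ on that stage, now with $\theta=\kappa/(\kappa+\eta^2/4)$, and as $S$ on all others.

Write $T_0$ for the unforced filter of this system. Along its orbits, $x=z^a+(\mu-1)z^b$ satisfies

$$x_{n+\ell+1}=h(\kappa)S_\tau(W_\omega x_n),\qquad h(\kappa)=1+(\mu-1)\theta,$$

for some $\tau>0$. The same calculation without thresholds shows that $R_\kappa F_0$ is nilpotent.

The function $h$ is a computable increasing homeomorphism from $(0,\infty)$ onto $(1,\mu)$. Choose $\omega$ for the closed set $H=[1,\mu]\setminus h(U)$. Then $T_0$ is mortal exactly for $\kappa\in U$, and so $\mathcal S(\Phi_0,F_0)=U$. Proposition III.6 also gives the assertion about $\omega$ in (c).

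**Nearly invisible sign vectors.** Choose $d$ disjoint groups of $n_0=\lfloor N/d\rfloor$ columns of $\Phi_*$. Note that $n_0\ge56M\log(N/\eta)$. The subset sums of a group lie in an $M$-dimensional ball of radius $2n_0$. For $r=8n_0e^{-n_0/(8M)}$, this ball is covered by at most $(1+4n_0/r)^M<e^{n_0/8}$ balls of radius $r$.

One small ball thus contains the sums of more than $2^{n_0}e^{-n_0/8}$ subsets. By Hoeffding's inequality, at most that many subsets lie within Hamming distance $n_0/4$ of a given one. Subtracting two distant subsets in each group gives disjointly supported vectors $b_1,\dots,b_d\in\{0,\pm1\}^N$ with

$$\|\Phi_*b_j\|\le2r,\qquad n_0/4<n_j:=\|b_j\|^2\le n_0.$$

Order them so that $n_1\ge\dots\ge n_d$. Put $E=[b_1\cdots b_d]$, $E^+=(E^TE)^{-1}E^T$ and $P=EE^+$. Then

$$\|\Phi_*P\|\le\frac{4r\sqrt d}{\sqrt{n_0}}\le32\sqrt N\,(\eta/N)^7\le\eta/2.$$

**The embedding.** Let the first $M$ rows of $\Phi$ be those of $\Phi_*(I-P)$. For each coordinate $j$ of the stage $z^b$, write $\eta^2/(4n_j)$ as a sum of four rational squares, and use the four corresponding multiples of $b_j^T$ as further rows. This requires at most $d$ rows, and any remaining rows are zero. We obtain $\|\Phi-\Phi_*\|\le\eta$ and $\Phi^T\Phi E=E\Phi_0^T\Phi_0$. Define

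$$F_\omega=\rho(I-P)+EF_0E^+.$$

The matrix $F_\omega-\rho I$ has rank at most $d$. The norm of $EF_0E^+$ is that of the matrix with entries $(F_0)_{ij}\sqrt{n_i/n_j}$. By the ordering, this rescaling does not enlarge any forward link, and it at most doubles the last link. Hence $\|F_\omega\|\le f^*$. The rationality assertions in (c) follow from the formulas.

If $s\in\partial\|x\|_1$, then $Es$ is an $\ell_1$ subgradient at $Ex$. Condition (5) therefore gives

$$T_\kappa(Ex)=E\,T_0(x). \tag{10}$$

Let $\kappa\notin U$, and take an orbit $x_n$ of $T_0$ that never reaches 0. Every term has $\|F_0x_n\|_\infty>1$, so $\|x_n\|\ge1/f^*$. The errors $e_n=\lambda Ex_n$ then have norm at least $\gamma\sqrt{n_0}/(4\kappa f^*)$. This proves (b), and shows that $\kappa$ is not stable.

Let $\kappa\in U$, and let $T_0$ satisfy Lemma III.4(ii) with exponent $m$. This exponent depends only on $U,\kappa,f^*,\eta$. The condition number of $E$ is at most 2, so by (10) the map $T_\kappa^{2m}$ at least halves norms on the range of $P$.

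For a general orbit $z_n$, the vector $T_\kappa(Pz_n)$ lies in that range and is within $\rho\|(I-P)z_n\|$ of $z_{n+1}$. Hence $\|(I-P)z_n\|\le\rho^n\|z_0\|$, and

$$\|z_{n+2m}\|\le\tfrac12\|z_n\|+(f^*)^{2m}\rho^n\|z_0\|.$$

Iterating gives Lemma III.4(ii) for $T_\kappa$, with an exponent that depends only on $m,f^*,\rho$. This proves (a). ∎

## IV. Examples

Fix $K$, $\delta\in(0,1)$ and $f^*>1$. For large $N$ there is a rational matrix with $O_{K,\delta}(\log N)$ rows that satisfies RIP($2K,\delta/2$) [15]. Theorem III.1, with $\eta\le\delta/8$, then gives one rational matrix $\Phi$ satisfying RIP($2K,\delta$) and one segment of dynamics $F_\omega$. The first three examples differ only in the rational number $\omega$.

*Reversed and fractal ranges.* With $U=(1,\infty)$, large weights are stable and small ones are not. With $U$ the complement of the middle-thirds Cantor set in $[1,2]$, the worst-case steady-state error for the zero signal has infinitely many separate dips to zero.

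*An uncomputable threshold.* Chaitin's halting probability $\Omega$ is an uncomputable limit of a computable increasing sequence of rationals [16]. The interval $(0,\Omega)$ is thus effectively open. For a suitable $\omega$, BPDN-DF is stable exactly when $\kappa<\Omega$.

*Undecidability.* Given a Turing machine, let $U=(0,\infty)$ if it halts and $U=\emptyset$ otherwise. A program listing $U$, and hence $\omega$, can be computed from the machine. No algorithm can therefore distinguish the systems stable for every $\kappa$ from those stable for none. At $\kappa=1$, the least halving time $m$ in Lemma III.4(ii) also has no computable bound in terms of $\omega$ on the stable instances. Such a bound would decide stability by [14].

*Saturated systems.* Let $\operatorname{sat}(t)=t-S(t)$. Since $W_\omega^2=0$, we have $W_\omega S(p)=-W_\omega\operatorname{sat}(p)$ on the range of $W_\omega$. The arguments of the nonlinearities in $z\mapsto hS(W_\omega z)$ and $z\mapsto\operatorname{sat}(-hW_\omega z)$ thus obey the same recursion. The latter map is linear and nilpotent near 0, so it is globally asymptotically stable exactly when it is mortal, that is, when $h\notin H$. In particular, the undecidability theorem of [7] holds in one fixed dimension.

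## V. Conclusions

We have classified the sets of weights for which BPDN-DF with linear dynamics satisfies a global bound of the form (4). For $\|F\|\le1$ the choice of weight does not affect stability. Under any larger norm bound, every open set occurs, even with an arbitrarily small RIP constant. With complete measurements, the known interval is the only additional constraint, apart from its endpoint.

These results concern the worst initial estimate and specially constructed dynamics. The failing orbits are bounded, and we do not claim that they arise from typical initializations. It remains open whether the classification holds for an unperturbed Gaussian sensing matrix, or for dynamics that preserve sparsity exactly.
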